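# Competitive Analysis of the Explore/Exploit Tradeoff for Teams: An Inverse Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the explore/exploit model of Langford, Zinkevich and Kakade, one agent that knows the stopping time $T$ can achieve competitive ratio $1+\ln T$. We determine how far this can be improved by a centrally controlled team of $k$ agents that follow one sequence of exploitation values and can copy a policy to teammates at the cost of one round. For every $k\ge2$ and known $T$, the optimal randomized ratio is $k\,\alpha_k(T)\pm O(k)$, where $\alpha_2=\log^*$, $\alpha_3=\log^{**},\dots$ is the inverse Ackermann hierarchy. Thus no fixed team has a bounded ratio, and $\Theta(\alpha(T))$ agents are necessary and sufficient for one. For fixed $k\ge4$ and known $T$, the optimal deterministic ratio is $(k+o(1))\,\alpha_{k-2}(T)$, so randomization is worth exactly two levels of the hierarchy.

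## 1 Introduction

An agent that learns before a deadline must decide when to stop learning and start earning. Langford, Zinkevich and Kakade [8] isolated this decision in a model where exploration pays nothing but advances the agent along an unknown nondecreasing sequence of exploitation values. For a known stopping time $T$, they placed the randomized competitive ratio between $\Omega(\log T/\log\log T)$ and $1+\ln T$.

A natural way around their lower bound is to divide the labor. One agent keeps exploring and from time to time hands its policy to another, which exploits. If sending is free, this gives a constant ratio (Section 3). We ask what happens if sending costs a single round.

The explorer then falls behind. By sending at geometrically spaced times it loses about $\log T$ rounds, and so misses any improvement that arrives in the last $\log T$ rounds. A third agent can bring it up to date, but falls behind in turn. We prove that this regress cannot be avoided, and we determine its cost, including the leading constant.

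The closest earlier work is [8]. Our hard sequences adapt the nested staircases of its Theorem 2.17, and its threshold technique is related to one-way trading [4]. Competitive analysis of increasing rewards has continued in the study of improving bandits [2], where one agent chooses among several curves. Agents that innovate, exploit or copy appear in social learning games [3], and tradeoffs between communication and exploration are known for stochastic bandits [6]. We know of no earlier competitive analysis of the team model below.

Our proofs borrow three further ideas. Recursions of inverse Ackermann type are familiar from range queries [10]. Controlled lexicographically monotone sequences have Ackermannian length [5, Section 6]; we need a weighted form of this fact and prove it from scratch. The weights imitate the repeated averages of Banach space theory [1]. A $\log^*$ competitive ratio has appeared before, for an algorithm that dynamizes data structures [9].

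We obtain the following results.

1. For $k\ge2$ agents and known $T$, we find the optimal randomized ratio up to an additive $O(k)$, with or without known bounds on the values.
2. For fixed $k\ge4$ and known $T$, we find the optimal deterministic ratio up to a factor $1+o(1)$.
3. For unknown $T$, we show that a fixed team faces lower bounds like those of one agent.

### 1.1 The team model

A sequence $0\le R_0\le R_1\le\cdots$ is fixed before the game. Each of $k$ agents has a *count* $n$, initially $0$. In each of $T$ rounds, each agent does one of three things.

- It *explores*: its count increases by one and it earns nothing.
- It *exploits*: it earns $R_n$ and keeps its count.
- It joins a *transfer*, which has one sender and any number of receivers. Each receiver's count is replaced by the sender's. No participant explores or earns in that round.

An algorithm controls all agents and sees $R_n$ once some agent has reached count $n$. Its reward $C$ is the sum of all earnings. For $k=1$, transfers are useless and this is the model of [8].

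For example, let $k=2$ and $T=12$, with $R_n=1$ for $n<7$ and $R_n=3$ otherwise. Without transfers, each agent earns at most $15$. Suppose instead that one agent explores for seven rounds while the other exploits, then sends, and then both exploit. The team earns $7+2\cdot4\cdot3=31$. After this transfer, however, nobody can reach $R_{11}$ in time to use it, and $R_{11}$ might have been enormous.

### 1.2 The analysis

Let $C_*$ be the largest reward of a team that knows the sequence and $T$. An algorithm has competitive ratio at most $c$ if $c\cdot E[C]\ge C_*$ on every allowed sequence.

The algorithm may be told $T$. It may also be told that all nonzero values lie in $[R_{\min},R_{\max}]$, which we rescale to $[1,\phi]$. (In [8], only the value used by the optimum is bounded. An optimal team may use many values.) We write $\phi=\infty$ when there is no such promise, and put $N=\min(T,\phi)$.

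Throughout, $\log$ is binary and $f^{(x)}$ is the $x$-fold iterate of $f$. For integers $x\ge0$, define
$$A_1(x)=2^x,\qquad A_{j+1}(x)=A_j^{(x)}(1),$$
$$\alpha_j(z)=\min\{x: A_j(x)\ge z\},\qquad \alpha(z)=\min\{j\ge1:A_j(3)\ge z\}.$$
Thus $\alpha_1=\lceil\log\rceil$ and $\alpha_2=\log^*$. Each $A_j$ is increasing, $A_j(1)=2$, and $A_{j+1}(x)\ge A_j(x)\ge2^x$. The identity $A_{j+1}(x+1)=A_j(A_{j+1}(x))$ also gives
$$A_j(x+1)\ge 2^{A_j(x)}\quad(j\ge2),\qquad A_{j+1}(x)\ge A_j(x+1)\quad(x\ge3).\tag{1}$$

## 2 Competitive Analysis

We number the rounds by the time left, so **round $T$ is first and round $1$ is last**. An agent with count $n$ has *position* $p=T-n$, where exploiting pays $r(p)=R_{T-p}$. The function $r$ is nonincreasing.

At the start of round $u$, every position is at least $u$. We call $p-u$ the agent's *lag*; it equals the number of elapsed rounds minus the count. Exploring preserves the lag and exploiting increases it by one. After a transfer, every participant's lag is one more than the sender's old lag.

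With $V=\sum_{u=1}^T r(u)$, we have
$$k\max_s\, s\,r(s)\ \le\ C_*\ \le\ kV.\tag{2}$$
The left side is $k$ times the single-agent optimum of [8]. All our lower bounds are proved against the left side, and all our upper bounds against the right side. The results therefore hold for any benchmark between the two.

We begin with two structural lemmas. A *schedule* is an algorithm that ignores the values. Let $X(s)$ be the number of exploit actions it takes at positions at most $s$.

**Lemma 2.1.** *(Steps suffice) If a random schedule has $E[X(s)]\ge ks/c$ for $1\le s\le T$, then $E[C]\ge kV/c$ on every sequence.*

*Proof.* Put $r(T+1)=0$ and $y_s=r(s)-r(s+1)\ge0$. Then $C=\sum_s y_sX(s)$ and $V=\sum_s y_s\,s$. □

Let $\mu=(\mu_1\le\dots\le\mu_k)$ be the sorted vector of lags. It does not change in a round in which everyone explores.

**Lemma 2.2.** *(Lags increase lexicographically) In every other round, $\mu$ strictly increases in lexicographic order. If $q$ is the first coordinate that changes, then at least $q-1$ agents explore. Every agent that does not explore has lag at least $\mu_q$, both measured at the start of the round.*

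*Proof.* Let $\ell$ be the least lag of a non-explorer, and let $f$ be the number of explorers with lag at most $\ell$. Before the round, $\mu$ begins with the lags of these $f$ explorers, followed by $\ell$. Senders are non-explorers, so every non-explorer ends with lag at least $\ell+1$. After the round, $\mu$ therefore begins with the same $f$ numbers, followed by a number larger than $\ell$. Thus $q=f+1$ and $\mu_q=\ell$. □

We call $q$ the *rank* of the round. A round in which everyone explores has no rank.

### 2.1 Results

Let $K$ be a sufficiently large absolute constant. For deterministic algorithms and fixed $k\ge4$, we prove:

| Knowledge | Upper bound | Lower bound |
|---|---|---|
| $T$ | $k(\alpha_{k-2}(T)+K)$ | $(k-o(1))\,\alpha_{k-2}(T)$ |
| $T,R_{\max},R_{\min}$ | $k(\alpha_{k-2}(N)+K)$ | $(k-o(1))\,\alpha_{k-2}(N)$ |

For randomized algorithms and every $k\ge2$, we prove:

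| Knowledge | Upper bound | Lower bound |
|---|---|---|
| Nothing | $\frac{1+\epsilon}{\epsilon}T^{1+\epsilon}$ | $T$, for infinitely many $T$ |
| $R_{\max},R_{\min}$ | $1+\ln\phi$ | $\frac14\log_k\phi$ |
| $T$ | $k(\alpha_k(T)+K)$ | $k(\alpha_k(T)-9)$ |
| $T,R_{\max},R_{\min}$ | $k(\alpha_k(N)+K)$ | $k(\alpha_k(N)-9)$ |

The first two randomized upper bounds are attained by the algorithms of [8]. The tables lead to three conclusions.

1. The logarithm of [8] is the first level of a hierarchy. When $T$ is known, each added agent advances one level.
2. A deterministic team of fixed size $k\ge4$ is exactly two levels behind, with the same leading constant.
3. In [8], knowing $T$ and knowing $\phi$ give bounds of the same form. For a fixed team, knowing $T$ is far more valuable.

### 2.2 No knowledge

**Theorem 2.3.** *(No knowledge, randomized bounds) Let $k\ge2$. For every $\epsilon>0$, some algorithm has ratio at most $\frac{1+\epsilon}{\epsilon}T^{1+\epsilon}$ for every $T$. Conversely, if an algorithm that is not told $T$ has ratio $c(T)$ at stopping time $T$, then $\sum_T1/c(T)\le4$. In particular, $c(T)>T$ infinitely often.*

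*Proof.* As in [8], draw $t\ge1$ with probability proportional to $t^{-1-\epsilon}$. All agents explore $t-1$ times and then exploit. Each $t\le T$ has probability at least $\frac{\epsilon}{1+\epsilon}T^{-1-\epsilon}$ and earns at least $kR_{t-1}$. Summing over $t$ gives the upper bound.

For the lower bound, fix $L$ and take $R_n=k^{\min(n,L)}$. Let $\Psi=\sum_i k^{-\mu_i}$, which starts at $k$. A transfer from a sender of lag $m$ leaves at most $k$ participants with lag $m+1$, so it cannot increase $\Psi$. An exploit at lag $m$ after $t\le L$ elapsed rounds earns $k^{t-m}$ and lowers $\Psi$ by at least $k^{-m}/2$.

Let $z_t$ be the team's reward in the round played after $t$ elapsed rounds. Then $\sum_{t\le L}k^{-t}z_t\le2k$, and hence
$$\sum_{t=0}^L k^{-t}(z_0+\dots+z_t)\le4k.$$
At stopping time $t+1$ we have $C_*\ge k\cdot k^t$, so the $t$-th term has expectation at least $k/c(t+1)$. Therefore
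$$\sum_{T=1}^{L+1}1/c(T)\le4.\tag{3}$$
Now let $L\to\infty$. □

### 2.3 Knowledge of $T$ only

Our schedules make transfers only in rounds of the grid $\Gamma=\{\lceil2^{\sqrt i}\rceil:i\ge1\}$. It satisfies $|\Gamma\cap[1,s]|\le\log^2 s$. The first step is to show that $j$ agents, called *carriers*, can supply recent policies over a very long stretch of the grid.

**Lemma 2.4.** *(Relay) Let $j,x\ge1$, and let $D\subseteq\Gamma\cap(x^3,A_j(x)^3]$ be a set of rounds. Suppose that $j$ carriers have lag at most $\ell$ when the earliest round of $D$ starts. They can be scheduled so that all of them explore outside $D$, one of them sends in each round $u\in D$, and that sender ends the round with lag at most*
$$\ell+20u^{2/3}-10x^2 .$$

*Proof.* For $u\in D$, the stated bound is at least $\ell+10x^2$. If $j=1$, then $|D|\le9x^2$, so the only carrier can send in every round of $D$.

Assume the lemma for $j$, and consider $j+1$ carriers. Put $y_0=x+1$ and $y_{t+1}=A_j(y_t)$, so that $y_x\ge A_{j+1}(x)$. Split $D$ into
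$$D'=D\cap(x^3,y_0^3]\quad\text{and}\quad D_t=D\cap(y_t^3,y_{t+1}^3]\quad(0\le t<x).$$
The rounds of $D'$ come last, and $|D'|\le9\log^2(x+1)\le9x^2$.

The first carrier sends to the others in the earliest round of each nonempty $D_t$ and in every round of $D'$. Otherwise it explores. Its lag never exceeds $\ell+x+9x^2\le\ell+10x^2$.

After the earliest round of $D_t$, the other $j$ carriers have lag at most $\ell+x$. By induction, they serve the rest of $D_t$ with lags at most
$$\ell+x+20u^{2/3}-10y_t^2\le\ell+20u^{2/3}-10x^2.\qquad\square$$

The largest grid point not exceeding an integer $z\ge2$ is at least
$$2^{\sqrt{\log^2z-1}}\ge 2^{\log z-1/\log z}\ge z(1-1/\log z).$$
Apply this with $z=\lfloor s-20s^{2/3}\rfloor$. We obtain an absolute constant $s_0\ge16$ such that every integer $s\ge s_0$ has a grid point $g=g(s)>8$ with
$$g+20g^{2/3}\le s,\qquad g-\log^2g\ge s(1-2/\log s).$$

A *worker* is an agent that receives in certain grid rounds and exploits in all other rounds. Exploiting does not change its position, so these inequalities give the following fact.

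> **(W)** Suppose that a worker receives in round $g(s)$, and ends every round $u$ in which it receives with lag at most $\ell+20u^{2/3}$. Then it exploits at least $s(1-2/\log s)$ times at positions at most $s+\ell$.

Given $j$, put $x_t=A_{j+1}(t)$ and $n=\alpha_{j+1}(T)$. The *tiers*
$$\Gamma_t=\Gamma\cap(x_t^3,x_{t+1}^3]\cap[1,T],\qquad 1\le t\le n,$$
partition $\Gamma\cap(8,T]$. Since $x_{t+1}=A_j(x_t)$, Lemma 2.4 applies to each tier.

**Theorem 2.5.** *(Know $T$, deterministic upper bound) For $k\ge4$, some deterministic schedule has ratio at most $k(\alpha_{k-2}(T)+s_0)$.*

*Proof.* Use $j=k-3$ carriers, a leader, a worker and a reserve, so that $n=\alpha_{k-2}(T)$.

The leader sends to the carriers in the earliest round of each nonempty tier and otherwise explores. Its lag is at most $n$. The carriers serve the rest of each tier by Lemma 2.4 with $\ell=n$. The worker receives in every round of every tier. The reserve explores until the last round and then exploits.

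The reserve ensures $X(s)\ge1$, so $s/X(s)\le n+s_0$ for $s\le n+s_0$. For larger $s$, apply (W) to $s-n$ with $\ell=n$. This gives $X(s)\ge(s-n)/2$, and so
$$\frac{s}{X(s)}\le\frac{2(n+s_0)}{s_0}\le n+s_0.$$
Lemma 2.1 completes the proof. □

A randomized schedule can guess the relevant tier, so it needs neither the leader nor the reserve.

**Theorem 2.6.** *(Know $T$, randomized upper bound) For $1\le j<k$, some random schedule has ratio at most*
$$\frac{k}{k-j}\bigl(\alpha_{j+1}(T)+s_0+4\bigr).$$
*In particular, $j=k-1$ gives $k(\alpha_k(T)+s_0+4)$.*

*Proof.* In schedule $P_t$, for $1\le t\le n$, we let $j$ carriers serve $\Gamma_t$ by Lemma 2.4 with $\ell=0$. The other $k-j$ agents are workers that receive in the rounds of $\Gamma_t$. In schedule $P_0$, everyone explores until the last round and then exploits.

Put $\epsilon_t=\frac23\,2^{1-t}$. If $s\ge s_0$ and $g(s)\in\Gamma_t$, then $\log s\ge3\log x_t\ge3\cdot2^{t-1}$ by (1). By (W), schedule $P_t$ then has
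$$X(s)\ge(k-j)(1-\epsilon_t)s.$$

Give $P_t$ weight $k/((k-j)(1-\epsilon_t))$, and give $P_0$ weight $s_0$. Since $P_0$ has $X(s)=k$, the weighted sum of $X(s)$ is at least $ks$ for every $s\le T$. Also $1/(1-\epsilon_t)\le1+3\epsilon_t$ and $\sum_t3\epsilon_t\le4$. The total weight is therefore at most $\frac{k}{k-j}(n+4)+s_0$. Choose a schedule with probability proportional to its weight and apply Lemma 2.1. □

**Corollary 2.7.** *(Know $T$, lower bounds) For $k\ge2$, every randomized algorithm has ratio at least $k(\alpha_k(T)-9)$. For fixed $k\ge4$, every deterministic algorithm has ratio at least $(k-o(1))\alpha_{k-2}(T)$.*

*Proof.* Take $\phi=\infty$ in Theorems 2.15 and 2.16 below. □

**Corollary 2.8.** *(Know $T$, team size) Any $k\ge2\alpha(T)$ agents can achieve randomized ratio $2(s_0+7)$. If $k\ge2$ agents achieve ratio $c$, then $k\ge\alpha(T)-6-c/2$.*

*Proof.* For the first claim, take $j=\alpha(T)$ in Theorem 2.6. For the second, Corollary 2.7 gives $T\le A_k(x)$ with $x=\lfloor9+c/2\rfloor$. By (1), $A_k(x)\le A_{k+x-3}(3)$, so $\alpha(T)\le k+x-3$. □

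### 2.4 Knowledge of $R_{\max}$ and $R_{\min}$ only

**Theorem 2.9.** *(Know $\phi$, randomized bounds) For $k\ge2$ and unknown $T$, the optimal ratio lies between $\frac14\log_k\phi$ and $1+\ln\phi$.*

*Proof.* Use the threshold $G\in[1,\phi]$ of [8], with $\Pr[G\le x]=(1+\ln x)/(1+\ln\phi)$. All agents explore until the value is at least $G$ and then exploit. In round $u$, each agent earns at least $G$ if $G\le r(u)$. Since
$$E\bigl[G\,\mathbf 1\{G\le r(u)\}\bigr]=\frac{r(u)}{1+\ln\phi},$$
the upper bound follows.

The proof of (3) uses only values in $[1,k^L]$. Taking $L=\lfloor\log_k\phi\rfloor$ gives the lower bound. □

### 2.5 Knowledge of $R_{\min}$, $R_{\max}$ and $T$

**Theorem 2.10.** *(Full knowledge, upper bounds) Let $K=s_0+9$. For $k\ge2$, some randomized algorithm has ratio at most $k(\alpha_k(N)+K)$. For $k\ge4$, some deterministic algorithm has ratio at most $k(\alpha_{k-2}(N)+K)$.*

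*Proof.* Everyone explores until a nonzero value appears, say at the start of round $T'$. What remains is a game with stopping time $T'\le T$, zero lags, and the same $V$. Moreover $V\ge T'$.

Suppose first that $T'<144\phi^2$. For $i\ge2$, the number $y=A_i(\alpha_i(\phi)+4)$ is at least $\max(\phi,2^{16})$, so $2^y\ge144\phi^2$. By (1), $\alpha_i(T')\le\alpha_i(N)+5$. Now use Theorem 2.5 or 2.6.

Otherwise, put $v=\lceil\sqrt{T'}\rceil$. One agent sends to everyone in the rounds divisible by $v$ and explores in the other rounds. Its lag is at most $v$. The other agents exploit whenever they are not receiving.

For $3v<s\le T'$, some transfer occurs in a round of $(s-2v,s-v]$, and from then on all positions are at most $s$. Hence $X(s)\ge(k-1)(s-3v)$ for every $s\le T'$. The decomposition in Lemma 2.1 has $\sum_s y_s\le\phi$, so
$$C\ge(k-1)(V-3v\phi)\ge(k-1)V/2.$$
The ratio in this case is at most $4$. □

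The lower bounds must hold for algorithms that react to what they see. We first weight the rounds so that, in every run, the rounds that can earn much have little weight.

**Definition 2.11.** Let $a\ge4$ be an integer. A *$j$-block with base $a$* is an interval of rounds $(a,\Phi_j(a)]$, divided into weighted *windows* as follows.

- The $1$-block has the $a^2$ windows $(a^i,a^{i+1}]$ for $1\le i\le a^2$, each of weight $a^{-2}$. Thus $\Phi_1(a)=a^{a^2+1}$.
- A *chain* of $j$-blocks is a list $B_1,\dots,B_n$ whose bases satisfy $a_{t+1}=\Phi_j(a_t)$. Blocks of larger index are played earlier.
- The $(j+1)$-block is the chain of $a^2$ $j$-blocks with $a_1=a$, with all weights divided by $a^2$. Thus $\Phi_{j+1}(a)=\Phi_j^{(a^2)}(a)$.

We call $b$ the *top* of a window $(b',b]$. Write $\pi_B(W)$ for the weight of window $W$ in block $B$. The weight of a set $S$ of rounds is
$$\omega_B(S)=\sum_{W=(b',b]}\pi_B(W)\,\frac{|S\cap W|}{b}\le1.$$

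In a block with base $a$, the window weights sum to $1$, each is at most $a^{-2}$, and each window has $b\ge ab'$. In a chain we have $a_{t+1}\ge4a_t$, so
$$\sum_{t\ge\tau}\frac1{a_t}\le\frac{4}{3a_\tau}.\tag{4}$$

Fix any run. A round in a window with top $b$ is *active* if it has a rank $q$ and $\mu_q<b$ at its start.

**Lemma 2.12.** *(Active rounds are sparse) Let $B$ be a $j$-block with base $a$, and let $h,m\ge0$ be integers. Suppose that an interval $I\subseteq B$ contains at most $m$ rounds of rank at most $h$. Then the set $S$ of active rounds in $I$ of rank at most $h+j$ satisfies*
$$\omega_B(S)\le\frac{3m+2}{a^2}.$$
*In particular, $\omega_B(S)\le3/a$ if $m<a$.*

*Proof.* We use induction on $j$. For each $j$ it suffices to treat $m=0$, because deleting the $m$ exceptional rounds removes weight at most $m/a^2$ and leaves at most $m+1$ intervals.

So let $m=0$ and $S\ne\emptyset$. The first $h$ coordinates of $\mu$ are constant on $I$. By Lemma 2.2, $\mu_{h+1}$ is nondecreasing on $I$ and increases in every round of rank $h+1$.

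Consider the last round of $S$ to be played. Let $q$ be its rank and $b$ the top of its window. At its start, $\mu_{h+1}\le\mu_q<b$. Hence fewer than $b$ earlier rounds of $I$ have rank $h+1$.

If $j=1$, it follows that $|S|\le b$. Every round of $S$ lies in a window with top at least $b$, so $\omega_B(S)\le a^{-2}$.

If $j>1$, write $B$ as a chain of $(j-1)$-blocks $B_t$, and let $B_\tau$ contain the last round of $S$. The blocks with $t<\tau$ do not meet $S$. For $t>\tau$ we have $b\le a_t$, so $I\cap B_t$ has fewer than $a_t$ rounds of rank at most $h+1$. The induction hypothesis, with $h+1$ in place of $h$, gives $\omega_{B_t}(S)\le3/a_t$. By (4),
$$a^2\,\omega_B(S)\le1+\sum_{t>\tau}\frac3{a_t}\le2.\qquad\square$$

We now build the hard sequences. Take a chain of $n$ $j$-blocks with $a_1\ge12k$, covering $(a_1,U]$. List the endpoints of its windows as
$$U=b_0>b_1>\dots>b_L=a_1.$$
Append $b_{L+1}=\sigma$ and $b_{L+2}=1$, where $\sigma$ is any integer with $1<\sigma<a_1$. These two entries matter only for deterministic algorithms. Put $Z=U^3$. For $0\le i\le L+2$, define the *staircase*
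$$r_i(p)=\begin{cases}0,&p>U,\\ Z^{\max\{i'\le i\,:\ p\le b_{i'}\}},&p\le U.\end{cases}$$

**Lemma 2.13.** *(Size) If $n\le\alpha_{j+1}(N)-\alpha_{j+1}(a_1^4)-2$, then $U\le T$ and all nonzero values of the staircases lie in $[1,\phi]$.*

*Proof.* We claim that $\Phi_j(a)^4\le A_j(a^4)$ for all $a\ge4$. For $j=1$, this holds because $4(a^2+1)\log a\le2a(a^2+1)\le a^4$. Assume it for $j$. Since $a^4\le2^{2a}\le A_{j+1}(2a)$,
$$\Phi_{j+1}(a)^4\le A_j^{(a^2)}(a^4)\le A_{j+1}(a^2+2a)\le A_{j+1}(a^4),$$
which proves the claim.

With $x=\alpha_{j+1}(a_1^4)$, the claim gives $U^4\le A_{j+1}(x+n)$. Also $U\ge4^{L+1}$, so $L+2\le\log U$. By (1), both $U$ and the largest value $Z^{L+2}$ are at most
$$2^{3\log^2U}\le2^{U^4}\le A_{j+1}(x+n+1)<N.\qquad\square$$

Fix an algorithm. Its *reference run* is its run on $r_{L+2}$. Lags, ranks and active rounds will refer to this run. The actions in round $u$ depend only on the random bits and the values at positions at least $u$. With the same bits, the run on $r_i$ therefore agrees with the reference run in all rounds $u>b_{i+1}$.

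Call a window $W=(b',b]$ *live* if $\mu_1<b$ at the start of round $b$. Let $X_W$ be the number of exploit actions at positions at most $b$ during the rounds of $W$. Define
$$Y_W=\frac{X_W}{b}+\frac{kb'}{b}\,\mathbf 1\{W\text{ is live}\},\qquad Y_B=\sum_W\pi_B(W)\,Y_W.$$
Let $S_q$ be the set of active rounds of rank at most $q$.

**Lemma 2.14.** *(Every window must be served) If the algorithm has ratio at most $c$ on the staircases, then every window $W$ of the chain satisfies*
$$k/c\le E[Y_W]+U^{-2}.\tag{5}$$
*By averaging, the same holds with $Y_B$ in place of $Y_W$, for each block $B$ of the chain. Moreover, $Y_W=0$ if $W$ is not live, and always*
$$X_W\le|S_k\cap W|+(k-1)\,|S_{k-1}\cap W|\le k\,|S_k\cap W|.\tag{6}$$

*Proof.* Let $W=(b',b]=(b_{i+1},b_i]$, and consider the run on $r_i$. By (2), $C_*\ge kbZ^i$.

Only the last $U$ rounds can pay anything, so exploits at positions above $b$ earn at most $kUZ^{i-1}$ in total. Exploits at positions at most $b$ earn $Z^i$ each and cannot occur before round $b$. There are $X_W$ of them in $W$ and at most $kb'$ afterwards. Each needs lag less than $b$. Since $\mu_1$ never decreases, there are none if $W$ is not live.

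Hence $C\le bZ^iY_W+kUZ^{i-1}$. Taking expectations, dividing by $bZ^i$, and using $b\ge k$ gives (5).

By Lemma 2.2, a round that contributes to $X_W$ is active. If its rank is $k$, at most one agent exploits in it. This gives (6). □

**Theorem 2.15.** *(Full knowledge, deterministic lower bound) Let $k\ge4$, $N>1$ and $\beta=\alpha_{k-2}(N)$. Every deterministic algorithm has ratio at least*
$$k\Bigl(\beta-\log^*\bigl((12k^2\beta)^4\bigr)-4\Bigr).$$
*For fixed $k$, this is $(k-o(1))\beta$ as $N\to\infty$.*

*Proof.* Let the ratio be $c$. We may assume $c\le k\beta$. Put
$$a_1=12k^2\beta\ge12kc,\qquad\sigma=\lceil c/k\rceil+1,\qquad n=\beta-\log^*(a_1^4)-2.$$
We must show $c\ge k(n-2)$, so assume $n\ge3$. Take a chain of $n$ $(k-3)$-blocks with first base $a_1$. Lemma 2.13 applies because $\alpha_{k-2}\le\log^*$. Note that $c<U^2$.

*Step 1: no round $u\ge2$ has rank $1$.* Otherwise nobody is at position $1$ in the last round. The reward on $r_{L+2}$ is then at most $kUZ^{L+1}$, whereas $C_*\ge kZ^{L+2}$. This would force $c\ge U^2$.

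*Step 2: fewer than $\sigma$ rounds of the chain have rank $2$.* By Step 1, $\mu_2$ is nondecreasing until round $1$ starts, and it increases in each round of rank $2$. So it suffices to show that $\mu_2<\sigma$ at the start of round $\sigma$.

Suppose not, and consider the run on $r_{L+1}$, which agrees with the reference run in all rounds $u\ge2$. By Lemma 2.2, nobody exploits at a position at most $\sigma$ before the last round. At most one agent does so in the last round. Thus $C\le Z^{L+1}(1+k/U^2)$, whereas $C_*\ge k\sigma Z^{L+1}\ge(c+k)Z^{L+1}$. Since $c<U^2$, this contradicts the ratio $c$.

*Step 3: every window contains an active round.* Otherwise (5) and (6) give $k/c\le k/a_1+U^{-2}$, contradicting $a_1\ge12kc$.

*Step 4: at least $n-1$ rounds of the chain have rank $2$.* Let $G_t$ be the earliest window of $B_t$. The intervals
$$J_t=(B_t\setminus G_t)\cup G_{t-1},\qquad 2\le t\le n,$$
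are disjoint. We show that each contains a round of rank $2$.

If $J_t$ does not, then $\mu_3$ is nondecreasing on $J_t$. The window $G_{t-1}$ has top $a_t$ and contains an active round, at whose start $\mu_3<a_t$. So $B_t\setminus G_t$ has fewer than $a_t$ rounds of rank at most $3$. Apply Lemma 2.12 with $h=3$ and add the weight of $G_t$. This gives $\omega_{B_t}(S_k)\le4/a_t$. By (6), $Y_{B_t}\le5k/a_t$. Now (5) gives $k/c\le6k/a_1$, a contradiction.

Steps 2 and 4 give $n-1\le\lceil c/k\rceil$, and hence $c\ge k(n-2)$. □

A randomized algorithm need not serve every window in every run. We show that one run can serve essentially one block of the chain, and only at the earning rate of one agent.

**Theorem 2.16.** *(Full knowledge, randomized lower bound) For all $k\ge2$, $T\ge1$ and $1\le\phi\le\infty$, every randomized algorithm has ratio at least $k(\alpha_k(N)-9)$.*

*Proof.* Put $n=\alpha_k(N)-7$. We may assume $n\ge3$. Take a chain of $n$ $(k-1)$-blocks with $a_1=12k$, and let $\sigma=2$. By (1),
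$$A_k(5)\ge A_2(k+3)\ge2^{2^{2^{k+1}}}\ge(12k)^4,$$
so Lemma 2.13 applies.

Put $w_t=1-4k/a_t\in[0,1]$. We claim that every reference run satisfies
$$\sum_{t=1}^n w_tY_{B_t}\le1.\tag{7}$$

If no window is live, the sum is zero. Otherwise, let $\tau$ be the least index of a block with a live window. Then $Y_{B_t}=0$ for $t<\tau$. For the other blocks, (6) gives
$$Y_{B_t}\le\omega_{B_t}(S_k)+k\,\omega_{B_t}(S_{k-1})+k/a_t.$$

Lemma 2.12 with $h=m=0$ gives $\omega_{B_t}(S_{k-1})\le2/a_t^2$ for every $t$.

At the start of a live window of $B_\tau$, we have $\mu_1<a_{\tau+1}$. For $t>\tau$, the block $B_t$ is played earlier, so it has fewer than $a_t$ rounds of rank $1$. Lemma 2.12 with $h=1$ then gives $\omega_{B_t}(S_k)\le3/a_t$. For $t=\tau$ we use $\omega_{B_\tau}(S_k)\le1$.

Since $3+2k/a_t+k\le3k$, these bounds give
$$Y_{B_t}\le\mathbf 1\{t=\tau\}+3k/a_t\qquad(t\ge\tau).$$
By (4), the sum in (7) is at most $w_\tau+4k/a_\tau=1$, as claimed.

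Finally, (4) gives $\sum_tw_t\ge n-1$. Multiply the block form of (5) by $w_t$, sum over $t$, and use (7) and $U\ge n$. An algorithm of ratio $c$ must satisfy
$$\frac kc\,(n-1)\le1+\frac n{U^2}\le1+\frac1n.$$
Therefore
$$c\ge k\,\frac{n(n-1)}{n+1}\ge k(n-2)=k(\alpha_k(N)-9).\qquad\square$$

## 3 Application

The model describes a sequential improvement process that can run on several machines. One example is the anytime search discussed in [8]. Another is a training run whose parameters are copied between machines, as in population based training [7]. The schedules of Section 2.3 never inspect a value, so they apply even when the current policy cannot be evaluated. The lower bounds show that exact evaluations improve the randomized ratio by at most an additive $O(k)$ when only $T$ is known.

Three assumptions limit these applications.

1. **All agents follow the same sequence.** Two agents that explore together learn no faster than one. Our results do not cover exploration that can be pooled.
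2. **A transfer may have many receivers.** The upper bounds use this when $k>2$. The lower bounds remain valid if transfers are restricted further, because the left side of (2) needs no transfers.
3. **Sending costs the sender a round.** Suppose instead that an agent could explore while sending. Let it send in every even round to a worker, which exploits in every odd round, and let the sender itself exploit in round $1$. Then $X(s)\ge\lfloor s/2\rfloor+1$, so two agents achieve deterministic ratio $4$. The hierarchy is thus caused by the one round that the sender loses.

## 4 Conclusion

When the stopping time is known, adding agents that can copy policies improves the logarithmic ratio of [8] by one level of the inverse Ackermann hierarchy per agent, and by no more. A relay of explorers attains the bound. The lexicographic growth of the sorted lags shows that no other organization of the team improves it by more than an additive $O(k)$.

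We have not determined the additive constants, the deterministic ratio for two or three agents, or the dependence on $k$ when only $\phi$ is known.

## References

[1] S. A. Argyros, S. Mercourakis and A. Tsarpalias. "Convex unconditionality and summability of weakly null sequences", Israel Journal of Mathematics 107, 1998.

[2] A. Blum and K. Ravichandran. "Nearly-tight approximation guarantees for the improving multi-armed bandits problem", Algorithmic Learning Theory, 2025.

[3] R. Carr, E. Raboin, A. Parker and D. Nau. "When innovation matters: an analysis of innovation in a social learning game", International Conference on Computational Cultural Dynamics, 2008.

[4] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin. "Optimal search and one-way trading online algorithms", Algorithmica 30, 2001.

[5] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. "Ackermannian and primitive-recursive bounds with Dickson's Lemma", Logic in Computer Science, pages 269–278, 2011.

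[6] E. Hillel, Z. Karnin, T. Koren, R. Lempel and O. Somekh. "Distributed exploration in multi-armed bandits", Neural Information Processing Systems, 2013.

[7] M. Jaderberg et al. "Population based training of neural networks", arXiv:1711.09846, 2017.

[8] J. Langford, M. Zinkevich and S. Kakade. "Competitive analysis of the explore/exploit tradeoff", International Conference on Machine Learning, pages 339–346, 2002.

[9] C. Mathieu, R. Rajaraman, N. E. Young and A. Yousefi. "Competitive data-structure dynamization", Symposium on Discrete Algorithms, 2021.

[10] A. C. Yao. "Space-time tradeoff for answering range queries", Symposium on Theory of Computing, 1982.
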